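# Buying Data in the Presence of Many Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with a budget may buy labels from many sources, each corrupting them by a known Markov kernel and each charging its own price. The bounds of van Rooyen and Williamson for such data are sums over sources, and they suggest buying from just one. We ask how many sources a good purchase really needs. With $k$ labels and distribution-free guarantees, using only $s$ sources can multiply the necessary budget by order $k^2/s$. For $Ck\le s\le k^2$ this is the worst case up to a factor $\log^3k$, and one choice of sources serves every loss at once. For classification, the worst-case number of sources needed to come within a constant factor of the optimal budget is $\Theta(k^2)$. If the purchase must instead replace a data set of size $n$ in every learning problem on the labels, that number is $\Theta(\log^{k-1}n)$ for fixed $k$.

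## 1 Introduction

Learners often work without true labels. They may see noisy labels [2, 17], sets of candidate labels [7], or no label at all. Van Rooyen and Williamson [22] model each of these as a Markov kernel applied to the truth, and ask which data one should buy. Their upper and lower bounds for a mixed data set have one term for each kind of corruption, as do the bounds for binary label noise in [8, 20]. Optimizing such a sum under a budget is a knapsack problem. Apart from rounding, the resulting greedy rule buys a single kind.

Sources can, however, be complements [4]. Design theory describes this when the information in each source is fixed. With $k$ unknowns, $k$ sources suffice for one linear functional [11], and $O(k)$ suffice for all functionals up to a constant factor [3, 9]. But the information in a corrupted label depends on the label distribution, which the buyer does not know. Designs that hedge over an unknown parameter can have arbitrarily many support points [6]. Recent work on budgeted data collection [12] concerns sources that sample different populations, rather than sources that corrupt labels.

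We know of no answer to the resulting question. *How many kinds of corruption must a good data set contain, and what does it cost to use fewer?*

This paper contributes:

- Upper bounds on the cost of using few kinds, for one loss and for all losses simultaneously (theorems 1 and 2).
- Nearly matching lower bounds, which hold for $01$ loss and reconstructible corruptions of equal price (theorem 3).
- The exact order of the number of kinds needed to simulate a data set (theorem 4).

Proofs not given in the main text are in the appendix.

## 2 The Economic Framework

Label and instance spaces are finite, and $\mathbb P(Y)$ is the set of distributions on $Y$. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.1 Markets and Plans

Let $|Y|=k\ge2$. A *kind* is a Markov kernel $T_i:Y\rightsquigarrow\tilde Y_i$ with a price $c_i>0$. We write $T_i^*f(y)=\mathbb E_{\tilde y\sim T_i(y)}f(\tilde y)$. As in [22], a kernel is *reconstructible* if its matrix has a left inverse.

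A *market* is a finite family of kinds. A *plan* is a vector $w\ge0$, with cost $\sum_ic_iw_i$. At scale $B$ it buys $\lceil Bw_i\rceil$ independent examples whose labels have passed through $T_i$.

### 2.2 Joint Correction

The method of unbiased estimators [17, 22] corrects each kind separately. It is enough for the total to be unbiased. For $g\in\mathbb R^Y$ define

$$\|g\|_w^2=\min\Big\{\max_y\sum_iw_i\,T_i^*(f_i^2)(y)\ :\ \sum_iw_i\,T_i^*f_i=g\Big\},$$

with value $\infty$ if there is no such $(f_i)$. Multiplying $w$ by $\lambda$ divides $\|g\|_w^2$ by $\lambda$. When $\sum_iw_i=1$, correcting each kind separately shows that $\|g\|_w$ is at most the constant in theorem 3 of [22].

A *row* of the plan is a pair $j=(i,\tilde y)$, with vector $t_j(y)=w_iT_i(\tilde y\mid y)$. We discard zero rows. For $v\in\mathbb R^Y$ and strictly positive $P$ put

$$I_w(v,P)=\sum_j\frac{\langle t_j,v\rangle^2}{\langle t_j,P\rangle},\qquad I_w(v)=\inf_{P\in\mathbb P(Y),\,P>0}I_w(v,P).$$

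**Lemma 1.** $\|g\|_w=\sup\{\langle g,v\rangle: I_w(v,P)\le1\text{ for some strictly positive }P\in\mathbb P(Y)\}$.

In particular, if $I_{w'}\ge I_w/\Gamma$, then $\|g\|_{w'}^2\le\Gamma\|g\|_w^2$ for all $g$.

### 2.3 Loss and Risk

For a loss $\ell:Y\times A\to\mathbb R$ with $A$ finite, write $\ell_a=\ell(\cdot,a)$ and

$$\Delta(w,\ell)=\max_{a,a'}\|\ell_a-\ell_{a'}\|_w.$$

Given a class $\mathcal F\subseteq A^X$, the learner outputs a member of $\mathcal F$. Its regret is its expected clean loss minus that of the best member. Consider the minimax regret over all distributions on $X\times Y$ when plan $w$ is bought at scale $B$. Let $\underline{\mathcal R}(w,B,d)$ be its supremum over $X$ and over classes with $|\mathcal F|\le2^d$.

**Lemma 2.** *For all $w$, $\ell$ and integers $d\ge1$,*

$$\tfrac1{12}\Delta(w,\ell)\sqrt d\ \le\ \liminf_{B\to\infty}\sqrt B\,\underline{\mathcal R}(w,B,d)\ \le\ \limsup_{B\to\infty}\sqrt B\,\underline{\mathcal R}(w,B,d)\ \le\ 4\Delta(w,\ell)\sqrt d.$$

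So the budget needed for a small target regret is proportional to $\Delta(w,\ell)^2$, up to absolute constants. Lemmas 1 and 2 are instances of the standard duality for estimating linear functionals [10, 13]. They tell us what to optimize.

## 3 Upper Bounds for the Number of Kinds

### 3.1 Losses with Few Actions

**Theorem 1.** *For every plan $w$ and loss $\ell$ there is a plan $w'$ of no greater cost, using at most $2k(|A|-1)$ kinds, with $\Delta(w',\ell)\le2\Delta(w,\ell)$.*

*Proof.* Assume $\Delta(w,\ell)<\infty$. Fix $a_0\in A$ and, for each $a\ne a_0$, an optimal correction $(f_i^a)$ of $\ell_a-\ell_{a_0}$. Ask that $\sum_iw_i'T_i^*f_i^a$ and $\sum_iw_i'T_i^*((f_i^a)^2)$ take the same values as they do at $w$. These are $2k(|A|-1)$ linear equations. A basic solution $w'\ge0$ of least cost has at most that many nonzero entries. The triangle inequality finishes the proof. ∎

### 3.2 All Losses at Once

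Theorem 1 is weak when there are many actions, as in ranking or probability estimation. It also requires the loss to be known at the time of purchase. Our main result removes both restrictions.

**Theorem 2.** *Let $s\ge Ck$. For every plan $w$ there is a plan $w'$ of no greater cost, using at most $s$ of the kinds in $w$, such that*

$$\|g\|_{w'}^2\le C\Big(1+\frac{k^2\log^3(2k)}{s}\Big)\|g\|_w^2\qquad\text{for all }g\in\mathbb R^Y.$$

The bound does not depend on the size of the market, the prices or the output alphabets.

Spectral sparsification at the uniform distribution gives $O(k)$ kinds but loses a factor $k$. The difficulty in doing better is that the worst $P$ depends both on the loss and on which kinds were kept.

### 3.3 Sampling the Kinds

Theorem 2 follows from a statement about sums of ratios. Let a finite set $J$ be partitioned into groups $J_i$, one for each kind. Let $1\le m\le k$, let $\nu_j\in[1/m,1]^m$, and put $\rho_j(Q)=\langle\nu_j,Q\rangle$ for $Q\in\mathbb P([m])$. Let $E\subseteq\mathbb R^J$ be a subspace of dimension at most $k$. For multipliers $\sigma\ge0$ define

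$$N_\sigma(x)=\min_Q\sum_i\sigma_i\sum_{j\in J_i}\frac{x_j^2}{\rho_j(Q)},$$

and write $N$ when every $\sigma_i$ is $1$. For $x\in E$ with $N(x)=1$, fix a minimizer $Q_x$ and put

$$f_j(x)=\frac{x_j}{\rho_j(Q_x)},\qquad h_i(x)=\sum_{j\in J_i}x_jf_j(x),\qquad a_i(x)=\sum_{j\in J_i}f_j(x)^2.$$

The shares $h_i(x)$ are nonnegative and sum to one.

**Lemma 3.** *There is a probability vector $\pi$ with the following property. For every $x\in E$ with $N(x)=1$, the groups with $a_i(x)\le16km\,\pi_i$ have total share at least $1/2$.*

We call these groups *light* for $x$.

**Lemma 4.** *For every positive probability vector $\gamma$ there is $\sigma\ge0$, with at most $Ckm\log^3(2k)$ nonzero entries, such that $\sum_i\gamma_i\sigma_i\le3$ and $N_\sigma\ge cN$ on $E$.*

The proof uses importance sampling in the style of [14, 19] and Maurey's empirical method [18]. Rows with $\rho_j(Q)\approx1/D$ can be evaluated from $D$ draws from $Q$, which costs a union bound over $m^D$ cases. Lemma 3 shrinks the contribution of these rows, in each light group, by a factor $D$. The two effects cancel.

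## 4 Lower Bounds for the Number of Kinds

**Theorem 3.** *The following hold for $01$ loss, in markets of reconstructible kinds with unit prices.*

1. *For $k\ge3$ and every $\Gamma$, there is a market and a plan $w$ of cost one such that $\Delta(w',\ell)^2\ge\Gamma\,\Delta(w,\ell)^2$ for every plan $w'$ of cost one using at most $k-2$ kinds.*
2. *For $k\ge4$ there is a market and a plan $w$ of cost one such that, for every $s$ and every plan $w'$ of cost one using at most $s$ kinds,*
$$\Delta(w',\ell)^2\ge\frac{c\,k^2}{s+k}\,\Delta(w,\ell)^2.$$

*In both cases $0<\Delta(w,\ell)<\infty$.*

The first part is elementary. It shows that greedy purchase can be arbitrarily wasteful with three labels, although the bounds in [22] remain valid.

The second part has a different cause. Each source carries a weak signal about one label, and that signal is masked when a certain other label is common. The buyer must cover order $k$ signals and hedge each against order $k$ masks.

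## 5 Comparing the Upper and Lower Bounds

The table gives the worst-case factor by which a limit of $s$ kinds multiplies $\Delta^2$, and hence the budget.

| Number of kinds | Factor |
|---|---|
| $s\le k-2$ | unbounded |
| $Ck\le s\le k^2$ | between $ck^2/s$ and $Ck^2\log^3(2k)/s$ |
| $s\ge2k^2$, for $01$ loss | at most $4$ |
| $s\ge k^2\log^3(2k)$, for all losses at once | at most $C$ |

For classification, theorems 1 and 3 give the order $k^2$ with no logarithms. Theorem 2 says that serving every other loss as well requires only polylogarithmically more variety.

## 6 What if the Data Must Serve Every Problem?

The preceding guarantees take the worst case over distributions. A problem with a restricted set of unknowns may depend on very rare labels instead. We study this in the abstract setting of [22], where the label is the whole observation.

A *data set* is a vector $\mathbf n$ of nonnegative integers, with size $\sum_in_i$ and cost $\sum_ic_in_i$. Its experiment is $e_{\mathbf n}(P)=\bigotimes_i(T_iP)^{n_i}$. Let $V$ denote total variation distance.

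We say that $\mathbf n'$ *$\epsilon$-simulates* $\mathbf n$ if some Markov kernel $S$ satisfies $V(Se_{\mathbf n'}(P),e_{\mathbf n}(P))\le\epsilon$ for all $P\in\mathbb P(Y)$. Replacing $\mathbf n$ by $\mathbf n'$ then raises the minimax risk by at most $\epsilon$, for every set of unknowns and every loss with values in $[0,1]$.

**Theorem 4.** *Fix $k\ge2$.*

1. *For $0<\epsilon<1$, every data set of size $n\ge2$ is $\epsilon$-simulated by one that costs at most $C_{k,\epsilon}$ times as much and uses at most $C_{k,\epsilon}\log^{k-1}n$ kinds.*
2. *For every $K\ge1$ and all large $n$, there is a market with unit prices and a data set of size at most $n$ with the following property. Every data set that $\frac14$-simulates it at no more than $K$ times its cost uses at least $c_{k,K}\log^{k-1}n$ kinds.*

Even with binary labels, then, no fixed number of kinds is enough. This is a quantitative counterpart, for corruptions, of the unbounded supports found in [6].

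## 7 Conclusion

Corrupted data sets cannot be valued one kind at a time. Distribution-free learning needs about $k^2$ kinds in the worst case, with a penalty inversely proportional to the number used. Simulation needs order $\log^{k-1}n$ kinds.

We have not removed the factor $\log^3(2k)$ from theorem 2, nor determined the penalty for $k-1\le s<Ck$. The proof of lemma 3 also gives no efficient way to find $\pi$.

## 8 Appendix

### 8.1 Examples

These two markets prove theorem 3. In both, each kind reveals the label on a separate output alphabet with probability $\delta\le1/2$, so it is reconstructible. Otherwise it acts as described below.

We write $1_y$ for the indicator of $y$ and $u$ for the uniform distribution. For $01$ loss, $\ell_a-\ell_{a'}=1_{a'}-1_a$.

#### 8.1.1 Yes or No Questions

For each $y<k$, kind $y$ reports whether the label equals $y$. Under the uniform plan, the answers give corrections for every $1_y$ with $y<k$, and the constant function $1$ is its own correction. So $\Delta$ is bounded independently of $\delta$.

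A plan $w'$ of cost one that omits kind $y$ has $I_{w'}(1_y-1_k,u)\le2k\delta$. By lemma 1, $\Delta(w',\ell)^2\ge2/(k\delta)$. Letting $\delta\to0$ proves part 1.

#### 8.1.2 Masked Signals

Let $r=\lfloor k/2\rfloor$ and $\delta=r^{-4}$. Take $r$ signal labels and $r$ mask labels. If a label is left over, every kind reports it faithfully. For a signal $b$ and a mask $h$, kind $(b,h)$ has these output probabilities.

| Label | $+$ | $-$ | blank |
|---|---|---|---|
| $b$ | $1/r$ | $0$ | $1-1/r$ |
| $h$ | $1/2$ | $1/2$ | $0$ |
| other signal or mask | $0$ | $0$ | $1$ |

Let $w$ be uniform on the $r^2$ kinds.

- To correct $1_b$, set $f_{(b,h)}(\pm)=\pm r^2/(1-\delta)$ for every $h$, and set all other values to zero. The second moment is $r^2/(1-\delta)$ at $b$ and at each mask, and zero elsewhere.
- To correct $1_h$, set $f_{(b,h)}(-)=2r/(1-\delta)$ for every $b$. The second moment is at most $2r/(1-\delta)$.

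The indicator of a leftover label has norm at most one. Hence $\Delta(w,\ell)^2\le8r^2$.

Now let $w'$ have cost one and use at most $s$ kinds. Fewer than $r/4$ signals receive total weight above $4/r$. Fewer than $r/4$ signals occur in more than $4s/r$ of the purchased kinds. Choose two signals $b,b'$ with neither property.

Let $H$ be the set of masks purchased with $b$ or $b'$, so $|H|\le8s/r$. Let $u_H$ be uniform on $H$, or equal to $u$ if $H$ is empty. Put

$$v=1_b-1_{b'},\qquad P=\tfrac14(1_b+1_{b'}+u_H+u).$$

Per unit weight, the revealed outputs of any kind contribute at most $8\delta$ to $I_{w'}(v,P)$. The other outputs contribute only for kinds with signal $b$ or $b'$. For these, $+$ contributes at most $8|H|/r^2$ and blank contributes at most $4/r^2$. Thus

$$I_{w'}(v,P)\le\frac8r\cdot\frac{64s/r+4}{r^2}+8\delta\le\frac{512s+40r}{r^4}.$$

Lemma 1 gives $\Delta(w',\ell)^2\ge4r^4/(512s+40r)$, which proves part 2. ∎

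### 8.2 Standard Tools

**Sparsification [9].** If $M_i$ are positive semidefinite $q\times q$ matrices with sum $M$, there is $\sigma\ge0$ with at most $Cq$ nonzero entries such that $M\preceq\sum_i\sigma_iM_i\preceq2M$.

**Matrix Bernstein [21].** Let $S_r$ be independent, centred, symmetric $q\times q$ matrices with $\|S_r\|\le L$ and $\|\sum_r\mathbb ES_r^2\|\le\varsigma^2$. Then
$$\mathbb E\Big\|\sum_rS_r\Big\|\le\sqrt{2\varsigma^2\log(2q)}+\tfrac13L\log(2q).$$

**Talagrand's inequality [5].** Consider a separable class of functions $G$ with values in $[0,\eta]$ and variances at most $\varsigma^2$. Let $Z=\sup_G(\mathbb EG-\hat{\mathbb E}G)$, where $\hat{\mathbb E}$ is the average over $n$ iid draws. With probability at least $1-e^{-t}$,
$$Z\le2\mathbb EZ+\sqrt{2\varsigma^2t/n}+2\eta t/n.$$

**Hellinger distance.** Put $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Termwise,
$$\frac12\,\frac{(p-q)^2}{p+q}\le(\sqrt p-\sqrt q)^2\le\frac{(p-q)^2}{p+q}.\tag{1}$$
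For two product distributions, let $d^2$ be the sum of $H^2$ over the factors. Then $V\le d$, and the affinity $\sum\sqrt{pq}$ lies between $1-V$ and $e^{-d^2/2}$.

We also use symmetrization and the Rademacher contraction principle [16], and Assouad's lemma [23].

### 8.3 Proof of Lemma 1

If $g$ is outside the span of the rows, both sides are infinite. Otherwise the minimax theorem gives

$$\|g\|_w^2=\max_{P\in\mathbb P(Y)}\ \min\Big\{\sum_j\langle t_j,P\rangle f_j^2:\ \sum_jf_jt_j=g\Big\}.$$

The inner minimum is concave and nonnegative in $P$, so its supremum over strictly positive $P$ is the same. For such $P$, weighted least squares shows that it equals $\sup\{\langle g,v\rangle^2:I_w(v,P)\le1\}$. ∎

### 8.4 Proof of Lemma 2

Write $\Delta=\Delta(w,\ell)$ and $n_i=\lceil Bw_i\rceil$.

*Upper bound.* Assume $\Delta<\infty$. Fix $a_0$ and optimal corrections $(f_i^a)$ of $\ell_a-\ell_{a_0}$. Minimize

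$$\hat L(\phi)=\sum_{i:w_i>0}\frac{w_i}{n_i}\sum_{r=1}^{n_i}f_i^{\phi(x_{ir})}(\tilde y_{ir})$$

over $\phi\in\mathcal F$. Its mean is the clean loss of $\phi$ minus a constant. Its variance is at most $\Delta^2/B$, and each summand is $O(1/B)$, uniformly in $X$ and $\mathcal F$. Matrix Bernstein for diagonal matrices bounds the regret by $2\Delta\sqrt{2(d+1)(\log2)/B}+O(1/B)$.

*Lower bound.* Take $g=\ell_a-\ell_{a'}$, a strictly positive $P$, and $v$ with $I_w(v,P)\le1$ and $\langle g,v\rangle>0$. Let $X=[d]\times\{\pm1\}$ and $\tau=\sqrt{d/(8B)}$. For $\theta\in\{\pm1\}^d$, give $((z,\xi),y)$ probability

$$\frac{P(y)+\xi\theta_z\tau v(y)}{2d}.$$

This is a distribution when $B$ is large. For $\omega\in\{\pm1\}^d$, let $\phi_\omega(z,\xi)$ be $a'$ if $\xi=\omega_z$ and $a$ otherwise. Each coordinate with $\omega_z\ne\theta_z$ contributes regret $\tau\langle g,v\rangle/d$.

By (1), if two values of $\theta$ differ in one coordinate, the sum of squared Hellinger distances over the sample is at most $(1+o(1))2B\tau^2/d$. So $V\le1/2+o(1)$. Assouad's lemma gives regret at least $(1/4-o(1))\tau\langle g,v\rangle$. Now optimize over $a,a',v,P$ using lemma 1. ∎

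### 8.5 Proof of Lemma 3

Differentiating the objective at $Q_x$ in the direction of $Q$ gives

$$\sum_j\rho_j(Q)f_j(x)^2\le1\qquad\text{for all }Q.\tag{2}$$

Since $\rho_j\ge1/m$, it follows that $\sum_ia_i(x)\le m$. For a probability vector $\pi$ put

$$\chi_i(x)=\frac{a_i(x)}{a_i(x)+16km\,\pi_i},\qquad F(x,\pi)=\sum_i\chi_i(x)h_i(x),$$

with $\chi_i(x)=0$ when $a_i(x)=0$. A group that is not light has $\chi_i(x)>1/2$. It therefore suffices to find $\pi$ with $F(x,\pi)\le1/4$ for all $x$.

The function $F(x,\cdot)$ is convex and continuous. By the minimax theorem and the finite intersection property, it is enough to find, for each finitely supported distribution $\lambda$ on $\{x\in E:N(x)=1\}$, some $\pi$ with $\mathbb E_\lambda F(x,\pi)\le1/4$.

Choose $\pi$ with $\pi_i\ge\mathbb E_\lambda a_i(x)/m$. Then $\mathbb E_\lambda\chi_i(x)\le1/(16k)$ for every $i$. Define

$$\Phi(x,x')=\sum_i\chi_i(x)\sum_{j\in J_i}f_j(x)\,x_j'.$$

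Cauchy–Schwarz and (2) give

$$\Phi(x,x')^2\le\Big(\sum_j\rho_j(Q_{x'})f_j(x)^2\Big)\Big(\sum_i\chi_i(x)^2h_i(x')\Big)\le\sum_i\chi_i(x)h_i(x').$$

For independent $x,x'\sim\lambda$, we thus have $\mathbb E\,\Phi(x,x')^2\le1/(16k)$.

Consider the matrix with entries $\sqrt{\lambda_x}\,\Phi(x,x')\sqrt{\lambda_{x'}}$. It has rank at most $k$, because $\Phi$ is linear in $x'\in E$. Its trace is therefore at most $\sqrt k$ times its Frobenius norm (compare [1]), and so at most $1/4$. That trace is $\mathbb E_\lambda F(x,\pi)$. ∎

### 8.6 Proof of Lemma 4

Assume $E\ne\{0\}$.

**Step 1: the sample.** Let $\Pi$ be the orthogonal projection onto $E$, and put $\tau_i=\sum_{j\in J_i}\Pi_{jj}$. Then $\sum_i\tau_i=\dim E$, and $\sum_{j\in J_i}x_j^2\le\tau_i\|x\|_2^2$ on $E$. With $\pi$ from lemma 3, set

$$p_i=\tfrac13\big(\pi_i+\gamma_i+\tau_i/\dim E\big).$$

Draw $i_1,\dots,i_n$ independently from $p$, and let $\sigma_i=\#\{r:i_r=i\}/(np_i)$. For every outcome, $\sum_i\gamma_i\sigma_i\le3$.

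**Step 2: a uniform deviation bound.** Let $\mathcal D$ be the set of powers of two in $[1,m]$, including $1$. Put $\delta=1/(576|\mathcal D|)$. For $D\in\mathcal D$ and $\mathbf l=(l_1,\dots,l_D)\in[m]^D$ define

$$S_j=\sum_{r=1}^D\nu_j(l_r),\qquad q_i(x,\mathbf l)=\sum_{j\in J_i}\frac{D\,x_j^2}{(1+S_j)^2},\qquad\eta_D=\frac{192km}D,$$

$$G_{x,\mathbf l}(i)=\min\Big\{\frac{q_i(x,\mathbf l)}{p_i},\eta_D\Big\},\qquad\mathcal X_{\mathbf l}=\Big\{x\in E:\|x\|_2\le1,\ \sum_iq_i(x,\mathbf l)\le88\Big\}.$$

We claim that for $n=\lceil Ckm\log^3(2k)\rceil$, with positive probability,

$$\sum_i\sigma_iq_i(x,\mathbf l)\ \ge\ \sum_ip_iG_{x,\mathbf l}(i)-\delta\qquad\text{for all }D,\ \mathbf l\text{ and }x\in\mathcal X_{\mathbf l}.\tag{3}$$

The left side is at least the sample average $\hat{\mathbb E}G_{x,\mathbf l}$. So fix $D$ and $\mathbf l$, and consider

$$Z=\sup_{x\in\mathcal X_{\mathbf l}}\big(\mathbb EG_{x,\mathbf l}-\hat{\mathbb E}G_{x,\mathbf l}\big).$$

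Write $q_i(x,\mathbf l)/p_i=\langle x,M_ix\rangle$, where $M_i$ is positive semidefinite on $E$. Then $\|M_i\|\le D\tau_i/p_i\le3km$. Put

$$\Sigma=\mathrm{Id}+\sum_ip_iM_i,\qquad\bar M_i=\Sigma^{-1/2}M_i\Sigma^{-1/2}.$$

We have $\|\bar M_i\|\le3km$ and $\sum_ip_i\bar M_i\preceq\mathrm{Id}$. Also $\langle x,\Sigma x\rangle\le89$ on $\mathcal X_{\mathbf l}$.

Let $\xi=km\log(2k)/n\le1$. Symmetrize with random signs $\varepsilon_r$, remove the truncation by contraction, and apply matrix Bernstein. This gives

$$\mathbb EZ\le178\,\mathbb E\Big\|\frac1n\sum_r\varepsilon_r\bar M_{i_r}\Big\|\le C\sqrt\xi.$$

Each $G_{x,\mathbf l}$ with $x\in\mathcal X_{\mathbf l}$ has values in $[0,\eta_D]$ and variance at most $88\eta_D$. Apply Talagrand's inequality with $t=D\log(4m)$. Since $\eta_Dt/n\le384\xi$, we obtain $Z\le C\sqrt\xi\le\delta$ except with probability $(4m)^{-D}$.

The total failure probability is at most $\sum_Dm^D(4m)^{-D}\le1/3$. This proves the claim. Fix an outcome satisfying (3).

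**Step 3: an arbitrary distribution.** Take $x\in E$ with $N(x)=1$, so that $\|x\|_2\le1$. Take any $Q$, and put $\bar Q=(Q+Q_x)/2$ and $\rho_j=\rho_j(\bar Q)$. Since $\rho_j\ge\rho_j(Q_x)/2$,

$$\sum_j\frac{x_j^2}{\rho_j}\le2,\qquad\sum_{j\in J_i}\frac{x_j^2}{\rho_j^2}\le4a_i(x).\tag{4}$$

Call a row light if its group is light for $x$. Lemma 3 gives $\sum_{j\text{ light}}x_jf_j(x)\ge1/2$. Cauchy–Schwarz and (2) then give

$$\sum_{j\text{ light}}\frac{x_j^2}{\rho_j}\ge\frac14.\tag{5}$$

Put $\kappa_{jD}=D/(1+D\rho_j)^2$. Some $D\in\mathcal D$ has $1/2<D\rho_j\le1$. Using this and summing two geometric series,

$$\frac2{9\rho_j}\le\sum_{D\in\mathcal D}\kappa_{jD}\le\frac4{\rho_j}.\tag{6}$$

We also have $\kappa_{jD}\le1/(4\rho_j)$ and $\kappa_{jD}\le1/(D\rho_j^2)$. By (4), every light group therefore satisfies

$$\sum_{j\in J_i}x_j^2\kappa_{jD}\le\frac{64km\,\pi_i}D\le\eta_Dp_i.\tag{7}$$

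Fix $D$, and draw the entries of $\mathbf l$ independently from $\bar Q$. Then $S_j$ is a sum of independent variables in $[0,1]$ with mean $\mu=D\rho_j$. Chernoff's bound gives $\Pr(S_j\le\mu/2)\le e^{-\mu/8}$, so

$$\mathbb E\frac D{(1+S_j)^2}\le\frac{4D}{(1+\mu)^2}+De^{-\mu/8}\le44\kappa_{jD}.\tag{8}$$

With (4), this yields $\mathbb E\sum_iq_i(x,\mathbf l)\le22$. Hence $x\in\mathcal X_{\mathbf l}$ with probability at least $3/4$.

For each $j$, Markov's inequality gives $S_j\le2D\rho_j$ with probability at least $1/2$. On that event, $D/(1+S_j)^2\ge\kappa_{jD}/4$. So for a light group, (7) implies

$$p_iG_{x,\mathbf l}(i)\ge\frac14\sum_{j\in J_i}x_j^2\kappa_{jD}\,1\{S_j\le2D\rho_j\}.$$

For each $j$, the events $x\in\mathcal X_{\mathbf l}$ and $S_j\le2D\rho_j$ occur together with probability at least $1/4$. Apply (3) on the first event, take expectations, and use (8):

$$44\sum_i\sigma_i\sum_{j\in J_i}x_j^2\kappa_{jD}\ \ge\ \frac1{16}\sum_{j\text{ light}}x_j^2\kappa_{jD}-\delta.$$

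Sum over $D$ and use (5) and (6):

$$176\sum_i\sigma_i\sum_{j\in J_i}\frac{x_j^2}{\rho_j}\ \ge\ \frac1{288}-\frac1{576}.$$

Finally, $1/\rho_j(Q)\ge1/(2\rho_j)$. As $Q$ was arbitrary, $N_\sigma(x)\ge c$. Homogeneity gives the result on all of $E$. ∎

### 8.7 Proof of Theorem 2

Assume $w\ne0$ and discard the kinds with $w_i=0$. Given $m\le k$, split $Y$ into nonempty blocks $Y_1,\dots,Y_m$ of size at most $2k/m$. For each row put

$$\mu_j(l)=\sum_{y\in Y_l}t_j(y),\qquad b_j=\max_l\mu_j(l),\qquad\nu_j(l)=\max\Big\{\frac{\mu_j(l)}{b_j},\frac1m\Big\}.$$

Let $E$ consist of the vectors $x_j=\langle t_j,v\rangle/\sqrt{b_j}$, for $v\in\mathbb R^Y$. Write $\sigma w$ for the plan $(\sigma_iw_i)$.

Given $P\in\mathbb P(Y)$, put $Q(l)=P(Y_l)$. Then $\langle t_j,P\rangle\le b_j\rho_j(Q)$. Hence $I_{\sigma w}(v)\ge N_\sigma(x)$.

Conversely, given $Q$, put $M(y)=Q(l)+1/m$ for $y\in Y_l$. Then $b_j\rho_j(Q)\le\langle t_j,M\rangle$, and $M$ has total mass at most $4k/m$. Hence $N(x)\ge\frac m{4k}I_w(v)$.

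Apply lemma 4 with $\gamma_i$ proportional to $c_iw_i$. The plan $w'=\sigma w/3$ costs no more than $w$ and satisfies $I_{w'}\ge(cm/k)I_w$. It uses at most $ms_0$ kinds, where $s_0=Ck\log^3(2k)$. If $s\ge s_0$, choose $m=\min\{k,\lfloor s/s_0\rfloor\}$ and apply lemma 1.

It remains to treat $Ck\le s<s_0$. Since $P\le ku$, every plan satisfies $I_w(v,u)/k\le I_w(v)\le I_w(v,u)$. For each kind, form a block diagonal matrix from its contribution to the quadratic form $I_w(\cdot,u)$ and the scalar $c_iw_i$. Sparsify these matrices and halve the resulting plan. This gives at most $Ck$ kinds, no greater cost, and $I_{w'}\ge I_w/(2k)$. As $2k\le2ks_0/s$, the theorem follows. ∎

### 8.8 Proof of Theorem 4

For a data set $\mathbf n$ with rows $t_j$, and nonnegative vectors $P,Q$, put

$$d_{\mathbf n}(P,Q)^2=\sum_j\Big(\sqrt{\langle t_j,P\rangle}-\sqrt{\langle t_j,Q\rangle}\Big)^2.$$

For distributions, this is the sum of the squared Hellinger distances over the sample.

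#### 8.8.1 The Upper Bound

Put $\varepsilon=\epsilon/4$ and $\beta=\varepsilon^2/(4nk)$.

**Step 1: preserving distances.** Let $\mathcal M$ consist of the vectors whose entries are powers of two in $[\beta/2,1]$ and whose largest entry is $1$. Then $|\mathcal M|\le C_{k,\epsilon}\log^{k-1}n$.

For each kind, form a block diagonal matrix from its contributions to the forms $I_{\mathbf n}(\cdot,M_0)$, for $M_0\in\mathcal M$, and the scalar $c_in_i$. Sparsification gives multipliers $\sigma$ on at most $Ck|\mathcal M|$ of the purchased kinds. They at most double the cost, and $I_{\sigma\mathbf n}(\cdot,M_0)\ge I_{\mathbf n}(\cdot,M_0)$ for every $M_0\in\mathcal M$.

Given distributions $P,Q$, add $\beta$ to each coordinate to obtain $P^\beta,Q^\beta$. The vector $M=P^\beta+Q^\beta$ satisfies $\lambda M_0/2\le M\le\lambda M_0$ for some $\lambda>0$ and $M_0\in\mathcal M$. By (1),

$$d_{\mathbf n}(P^\beta,Q^\beta)^2\le I_{\mathbf n}(P-Q,M)\le2I_{\sigma\mathbf n}(P-Q,M)\le4d_{\sigma\mathbf n}(P^\beta,Q^\beta)^2\le4d_{\sigma\mathbf n}(P,Q)^2.$$

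The last step holds because adding a constant under both square roots reduces their difference. Also $d_{\mathbf n}(P,P^\beta)^2\le nk\beta=\varepsilon^2/4$.

For $\Lambda\ge1$ set $n_i'=\lceil\Lambda\sigma_in_i\rceil$. This costs at most $2\Lambda+1$ times as much as $\mathbf n$, and

$$d_{\mathbf n}(P,Q)\le\varepsilon+2d_{\mathbf n'}(P,Q)/\sqrt\Lambda.\tag{9}$$

**Step 2: estimation.** We use Le Cam's local entropy method [15]. Write $d=d_{\mathbf n'}$, and now let $t_j$ be the rows of $\mathbf n'$. Let $\mathcal N\subset\mathbb P(Y)$ be a maximal set with pairwise distances greater than $\varepsilon$.

Fix $P_0\in\mathcal N$ and $r\ge1$. Put $a_j=\langle t_j,P_0\rangle$ and $\psi_j(e)=e^2/(2a_j+|e|)$, with $\psi_j(0)=0$. These functions are convex and even, so

$$\mathcal K=\Big\{v:\sum_j\psi_j(\langle t_j,v\rangle)\le2r^2\Big\}$$

is convex and symmetric. By (1), it contains $Q-P_0$ whenever $d(Q,P_0)\le r$.

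Suppose that $d(Q,P_0)\le r$ and $Q-Q'=\theta v$, with $v\in\mathcal K$ and $0<\theta\le1$. Put $e=\langle t_j,v\rangle$ and $b=\langle t_j,Q\rangle$. The $j$th term of $d(Q,Q')^2$ is at most $\theta|e|$, and at most $\theta^2e^2/b$ when $b>0$.

- If $|e|\ge a_j$ or $b\ge a_j/4$, the term is at most $12\theta\psi_j(e)$.
- Otherwise it is at most $\theta a_j\le4\theta(\sqrt{a_j}-\sqrt b)^2$.

Hence $d(Q,Q')^2\le28\theta r^2$. Taking $\theta=\varepsilon^2/(28r^2)$, the volume bound for the seminorm of $\mathcal K$ shows that at most $(1+56r^2/\varepsilon^2)^k$ points of $\mathcal N$ lie within distance $r$ of $P_0$.

Let $\hat P$ maximize the likelihood over $\mathcal N$. Under $P_0$, the probability that $\hat P=Q$ is at most the affinity, and so at most $e^{-d(P_0,Q)^2/2}$. Summing over shells gives $R=R(k,\epsilon)$ such that $\Pr_{P_0}(d(\hat P,P_0)>R)\le\varepsilon$.

Every $P$ lies within distance $\varepsilon$ of some $P_0\in\mathcal N$, and their sample distributions differ by at most $\varepsilon$ in total variation. So under $P$, we have $d(\hat P,P)\le R+1$ with probability at least $1-2\varepsilon$.

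**Step 3: simulation.** Draw a sample from $e_{\mathbf n}(\hat P)$. By (9), its distribution is within $3\varepsilon+2(R+1)/\sqrt\Lambda$ of $e_{\mathbf n}(P)$. Choose $\Lambda=4(R+1)^2/\varepsilon^2$. ∎

#### 8.8.2 The Lower Bound

Let $\Lambda\ge2$ be an integer depending on $k$ and $K$, to be chosen below, and let $L$ be a large integer. Put

$$\mathcal Z=\Big\{z\in\mathbb Z^k:\sum_yz_y=0,\ \|z\|_\infty\le L,\ z_1\ne z_2\Big\},$$

so $|\mathcal Z|\ge c_kL^{k-1}$. Let $v=1_1-1_2$, $\phi_z(y)=\Lambda^{-z_y}$ and $\lambda=\Lambda^{-3L}/8$. Kind $z$ has binary output, with

$$T_z(1\mid y)=\frac{\lambda\,\phi_z(y)}{\langle\phi_z,v\rangle^2}.$$

This is at most $1/2$, since $\langle\phi_z,v\rangle^2\ge\Lambda^{-2L}/4$. The data set $\mathbf n$ contains $n_0=\Lambda^{8L}$ examples of each kind.

For $z\in\mathcal Z$ put

$$W_z=\sum_y\Lambda^{z_y},\qquad P_z(y)=\frac{\Lambda^{z_y}}{W_z},\qquad\tau_z^2=\frac{25k}{\lambda W_zn_0},\qquad Q_z=P_z+\tau_zv.$$

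We have $W_z\ge1$ and $P_z(y)\ge\Lambda^{-2L}/k$. So for large $L$, $Q_z$ is a distribution between $P_z/2$ and $3P_z/2$.

For one example of kind $z'$, the output $1$ contributes

$$\frac{\lambda}{\langle\phi_{z'},P_z\rangle}=\frac{\lambda W_z}{\sum_y\Lambda^{z_y-z_y'}}$$

to $I(v,P_z)$. The output $0$ contributes no more than this. Using kind $z$ alone, (1) gives $d_{\mathbf n}(P_z,Q_z)^2\ge5$. Thus $V(e_{\mathbf n}(P_z),e_{\mathbf n}(Q_z))\ge0.9$ for every $z$.

Suppose $\mathbf n'$ costs at most $K$ times as much and omits at least half of the kinds. Write $n'_{z'}=\sigma_{z'}n_0$, so $\sum_{z'}\sigma_{z'}\le K|\mathcal Z|$. For an omitted $z$, (1) gives

$$d_{\mathbf n'}(P_z,Q_z)^2\le50k\sum_{z'\ne z}\sigma_{z'}\Lambda^{-\max_y(z_y-z'_y)}.$$

A nonzero integer vector with sum zero has largest entry $q\ge1$, and at most $(kq+1)^k$ such vectors have a given $q$. The average of the bound over omitted $z$ is therefore at most

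$$100kK\sum_{q\ge1}(kq+1)^k\Lambda^{-q}.$$

Choose $\Lambda$ so that this is at most $0.01$. Some omitted $z$ then has $V(e_{\mathbf n'}(P_z),e_{\mathbf n'}(Q_z))\le0.1$. A $\frac14$-simulation would imply $0.9\le0.1+0.5$, which is false.

Every such simulation therefore uses more than $|\mathcal Z|/2$ kinds. The size of $\mathbf n$ is at most $(2L+1)^k\Lambda^{8L}$, so we may take $L$ proportional to $\log n$. ∎
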